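# Trading Time for Accuracy in the Löwner and John Ellipsoids of Polytopes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study two hard ellipsoid problems in $\mathbb R^d$: the minimum volume ellipsoid enclosing a polytope given by $m$ inequalities, and the maximum volume ellipsoid inscribed in the convex hull of $m$ points. For every $\alpha\ge12$ we solve both within a volume factor $\alpha^d$, deterministically, in time $m^{O(1+d\log m/\alpha^4)}$ times a polynomial in the input length. The algorithms also return core sets of size $O(d\log d)$. The general-purpose method based on linear optimization takes time exponential in $d/\alpha^2$.

We also prove two conditional lower bounds. The first assumes a conjecture on certifying the null space property of Gaussian matrices, for which we give low-degree evidence. It shows that, for deterministic algorithms for the enclosing problem, the exponent $d/\alpha^4$ is optimal up to $d^{o(1)}$ at every $\alpha=d^a$ with $0<a<1/4$. The second assumes the planted clique conjecture, and shows that polynomial time cannot reach $\alpha=d^{1/4-\epsilon}$ for the inscribed problem.

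## 1. Introduction

**The Enclosing Problem:** For a polytope $S\subset\mathbb R^d$ described by linear inequalities, find MVEE$(S)$, the ellipsoid of least volume containing $S$.

**The Inscribed Problem:** For a polytope $S\subset\mathbb R^d$ described by points, find MVIE$(S)$, the ellipsoid of greatest volume contained in $S$.

**Remarks:**

- If the two descriptions are exchanged, both problems can be solved to any precision in polynomial time (Khachiyan and Todd, 1993).
- The talk of Yıldırım on joint work with Kumar develops core sets for the easy enclosing problem, and sets the two problems above aside as intractable.
- We ask how much accuracy a given amount of time buys for these two problems.

## 2. Previous Work

- **Core sets.** Kumar and Yıldırım (2005) enclose a point set by repeatedly adding a farthest point to a small subset. Tarasov, Khachiyan, and Erlikh (1988) cut down inscribed ellipsoids in a dual fashion. Our outer loops follow these two schemes.
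- **The enclosing problem.** Gotoh and Konno (2006) generate points by solving nonconvex subproblems exactly. Mittal and Hanasusanto (2022) give a semidefinite approximation and prove that it is never worse than dilating MVIE$(S)$ by $d$.
- **Farthest points by oracles.** Optimizing in $\exp(O(d/\alpha^2))$ random directions approximates the largest norm in a convex body within a factor $\alpha$. Polynomial time gives $O(\sqrt{d/\log d})$, and oracle algorithms cannot do essentially better (Brieden, Gritzmann, Kannan, Klee, Lovász, and Simonovits, 2001). Combined with the loops above, this is the best trade-off for our two problems that we can extract from published work.
- **Farthest points in explicit polytopes.** For centrally symmetric systems of inequalities, $O(\sqrt{\log m})$ is achievable (Nemirovski, Roos, and Terlaky, 1999). For hardness, see Brieden (2002) and Knauer, König, and Werner (2013).
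- **Random instances.** Ding, Kunisky, Wein, and Bandeira (2021) identify $\exp(\tilde\Theta(s^2/N))$ as the likely cost of certifying that a random matrix with $\Theta(N)$ rows is well conditioned on $s$-sparse vectors.

## 3. Preliminaries

- $B$ is the Euclidean unit ball and $\|\cdot\|$ is the Euclidean norm.
- An ellipsoid is $E=c+AB$ with $A$ nonsingular. Its dilates are $tE=c+tAB$, and its *radius* is $\operatorname{rad}E=|\det A|^{1/d}$.
- An *$\alpha$-approximation* of MVEE$(S)$ is an ellipsoid $E\supseteq S$ with $\operatorname{rad}E\le\alpha\operatorname{rad}\mathrm{MVEE}(S)$. An *$\alpha$-approximation* of MVIE$(S)$ is an ellipsoid $E\subseteq S$ with $\operatorname{rad}E\ge\operatorname{rad}\mathrm{MVIE}(S)/\alpha$.
- A *presentation of size $m$* of a full-dimensional polytope $S\subset\mathbb R^d$, $d\ge2$, is a description
$$S=\{x(u):u\in P\},\qquad x(u)=Gu+x(0),\qquad P=\{u:s_i(u)\ge0,\ i=1,\dots,m\}.$$
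Here the $s_i$ are affine, $P$ is bounded, and the data are rational, of total length $L$. Linear equations may be added, since they can be eliminated. Both of our input formats are presentations of size $m$.
- If $c\in\operatorname{int}S$, the polar $(S-c)^\circ$ has a presentation of size $m+1$. To see this, write $P=\{u:Cu\le b\}$, with $P$ full-dimensional and no zero rows in $C$. Linear programming duality gives
$$(S-c)^\circ=\{y:\exists\lambda\ge0,\ C^T\lambda=G^Ty,\ b^T\lambda+\langle x(0)-c,y\rangle\le1\}.$$
The multipliers $\lambda$ are bounded because $P$ has an interior point.
- **John's conditions.** Suppose $B$ is the MVEE or the MVIE of a convex body. Then there are unit contact points $v_i$ and weights $a_i>0$ with $\sum a_iv_iv_i^T=I$, $\sum a_iv_i=0$, and $\sum a_i=d$.

## 4. Core Sets

- A finite set $X\subseteq S$ is an *$\alpha$-core set of points* if $S\subseteq\alpha\,\mathrm{MVEE}(X)$.
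- A finite family of halfspaces with bounded intersection $Q\supseteq S$ is an *$\alpha$-core set of halfspaces* if a translate of $\frac1\alpha\mathrm{MVIE}(Q)$ lies in $S$.

## 5. Main Results

**Theorem 1.** *Let $S\subset\mathbb R^d$ have a presentation of size $m$, and let $\alpha\ge12$. Then $\alpha$-approximations of MVEE$(S)$ and MVIE$(S)$ can be computed deterministically in time*
$$m^{O(1+d\log m/\alpha^4)}\operatorname{poly}(L).$$
*Within the same time one obtains $\alpha$-core sets of $O(d\log d)$ points and of $O(d\log d)$ halfspaces.*

For $m$ polynomial in $d$, the comparison is as follows.

| Time | Ratio by linear optimization | Ratio by Theorem 1 |
|---|---|---|
| polynomial | $\tilde O(d^{1/2})$ | $\tilde O(d^{1/4})$ |
| $\exp(\sqrt d)$ | $O(d^{1/4})$ | $\tilde O(d^{1/8})$ |
| $\exp(d^\tau)$, $0<\tau<1$ | $O(d^{(1-\tau)/2})$ | $\tilde O(d^{(1-\tau)/4})$ |

For the first lower bound, let $Y$ be a $\lfloor N/2\rfloor\times N$ matrix of independent standard Gaussians, each rounded to the nearest multiple of $2^{-N}$. Consider the robust null space property
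$$\|x\|\le\frac{\|x\|_1+N\|Yx\|_\infty}{2\sqrt s}\qquad\text{for all }x\in\mathbb R^N.\tag{$N_s$}$$
It holds with high probability for $s=N^\sigma$, $\sigma<1$. A possibly randomized algorithm *certifies* $(N_s)$ if it never accepts a matrix violating $(N_s)$ and accepts $Y$ with probability $1-o(1)$.

**Conjecture A.** *For fixed $1/2<\sigma<1$ and $0<\tau<2\sigma-1$, the property $(N_s)$ with $s=N^\sigma$ cannot be certified in time $\exp(O(N^\tau))$.*

This is the null space analogue of the prediction of Ding et al. (2021), and is not known to follow from it. A related polynomial-time conjecture is used by Kelner, Koehler, Meka, and Rohatgi (2024). Section 10 gives evidence for it.

**Theorem 2.** *Assume Conjecture A, and fix $0<a<1/4$ and $0<\tau<1-4a$. No deterministic algorithm with running time $\exp(O(d^\tau))\operatorname{poly}(L)$ computes a $d^a$-approximation of*

1. *MVEE$(S)$, for polytopes given by $O(d)$ inequalities, or*
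2. *MVIE$(S)$, for polytopes with presentations of size $O(d)$.*

Under Conjecture A, Theorems 1 and 2 therefore determine the deterministic time needed for ratio $d^a$ to be $\exp(d^{1-4a\pm o(1)})$.

Part 2 does not cover convex hulls of explicit points. For those we treat the polynomial-time case. The *planted clique conjecture* (Jerrum, 1992; Kučera, 1995) concerns $G(n,1/2)$ and the same graph with a random clique of size $\lfloor n^{1/2-\delta}\rfloor$ added. It says that, for fixed $\delta>0$, no polynomial-time algorithm distinguishes the two with error $o(1)$.

**Theorem 3.** *Assume the planted clique conjecture, and fix $\epsilon>0$. No polynomial-time algorithm computes a $d^{1/4-\epsilon}$-approximation of MVIE$(S)$ for convex hulls $S$ of at most $2d$ points.*

## 6. Optimization Formulation

The hard step in both problems is to approximate $\mathrm{opt}=\max_{x\in S}\|x\|$. We use the hierarchy of linear programs obtained by multiplying constraints (Sherali and Adams, 1990).

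For a multiset $I$ of indices, put $s_I=\prod_{i\in I}s_i$. Given $r\ge1$ and $\ell>0$, we look for a linear functional $\tilde E$ on the polynomials in $u$ of degree at most $r+2$ such that
$$\begin{aligned}(\mathrm{LP}_{r,\ell})\qquad&\tilde E[1]=1,\\&\tilde E[s_I]\ge0&&(|I|\le r+2),\\&\tilde E\big[s_I\,(\|x(u)\|^2-\ell)\big]\ge0&&(|I|\le r).\end{aligned}$$

- This linear system has $m^{O(r)}$ variables and constraints.
- It is feasible if $\ell\le\mathrm{opt}^2$, because evaluation at a maximizer is a solution.
- If $|I|\le r+1$ and $\tilde E[s_I]>0$, put $u_I=\tilde E[s_Iu]/\tilde E[s_I]$. Then $s_j(u_I)=\tilde E[s_Is_j]/\tilde E[s_I]\ge0$ for all $j$. Hence $x_I:=x(u_I)$ is a point of $S$.

## 7. Relating the Farthest Point to $(\mathrm{LP}_{r,\ell})$

**Theorem 4.** *For $\gamma\ge4$, a point $x\in S$ with $\mathrm{opt}\le\gamma\|x\|$ can be computed deterministically in time $m^{O(1+d\log m/\gamma^4)}\operatorname{poly}(L)$.*

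**Remark:** Rounding by conditioning or reweighting is a known technique (Barak, Raghavendra, and Steurer, 2011; Barak, Kelner, and Steurer, 2014). So is rounding by random signs (Nemirovski et al., 1999). The gain with $r$ comes from Steps 2 and 5 below. We condition until no constraint can push the mean much further out. Every constraint that still moves the mean a long way must then push it inward. An inward drift increases the slack of exactly these constraints, and this makes room for a long random step.

**Proof.** Put $q=\lceil\log_2m\rceil$ and $r=\lceil256\,qd/\gamma^4\rceil$.

*Step 1: the value $\ell$.* By $2d$ linear programs, find $x^0\in S$ maximizing $\|x\|_\infty$. Then $0<\|x^0\|^2\le\mathrm{opt}^2\le d\|x^0\|^2$. Among the numbers $2^j\|x^0\|^2$ with $0\le j\le\log_2d$, let $\ell$ be the largest for which $(\mathrm{LP}_{r,\ell})$ is feasible. Then $\ell\ge\mathrm{opt}^2/2$. Fix a solution $\tilde E$, and let $R$ be the largest norm among $x^0$ and all the points $x_I$.

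*Step 2: a stable mean.* Choose $I$ to maximize $\|x_I\|^2-|I|R^2/r$. The empty multiset gives a nonnegative value, so $|I|\le r$. For each $i$ with $s_i(u_I)>0$, put $c_i=x_{I+i}-x_I$. Maximality gives
$$2\langle x_I,c_i\rangle+\|c_i\|^2\le R^2/r.\tag{1}$$

*Step 3: moving the mean.* For $f$ of degree at most two, write $\tilde E_I[f]=\tilde E[s_If]/\tilde E[s_I]$. Define
$$\Gamma=\tilde E_I[(u-u_I)(u-u_I)^T],\qquad F=G\Gamma G^T.$$
These matrices need not be positive semidefinite. The last constraint of $(\mathrm{LP}_{r,\ell})$ gives
$$\operatorname{tr}F=\tilde E_I\|x\|^2-\|x_I\|^2\ge\ell-R^2.\tag{2}$$
If $\operatorname{tr}F\le0$, then $\mathrm{opt}^2\le2R^2$ and we are done. So assume $\operatorname{tr}F>0$.

For $w\in\mathbb R^d$ put $u(w)=u_I+\Gamma G^Tw$. Then $x(u(w))=x_I+Fw$, and
$$s_i(u(w))=s_i(u_I)+\tilde E_I\big[s_i\langle x-x_I,w\rangle\big].$$
If $s_i(u_I)>0$, this equals $s_i(u_I)(1+\langle c_i,w\rangle)$.

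If $s_i(u_I)=0$, consider $v=\tilde E_I[s_i(u-u_I)]$. The linear part of each $s_j$ takes the value $\tilde E_I[s_is_j]\ge0$ at $v$. Since $P$ is bounded, $v=0$, and so $s_i(u(w))=0$. We conclude that
$$\langle c_i,w\rangle\ge-1\text{ for all }c_i\quad\Longrightarrow\quad x_I+Fw\in S.\tag{3}$$

*Step 4: a sign vector.* For $g\in\{\pm1\}^d$ define
$$\Phi(g)=\frac1{mq^q}\sum_{c_i\ne0}\frac{\langle g,c_i\rangle^{2q}}{\|c_i\|^{2q}}.$$
For uniformly random $g$, Khintchine's inequality and the bound $(2q-1)!!\le q^q$ give $\mathbb E\Phi\le1$. Also $\mathbb E[g^TFg]=\operatorname{tr}F$. Hence $g^TFg/\operatorname{tr}F-\Phi/2$ has mean at least $1/2$.

The method of conditional expectations finds $g$ with
$$g^TFg\ge\tfrac12(1+\Phi)\operatorname{tr}F.\tag{4}$$
The conditional moments of $\langle g,c_i\rangle$ are computed exactly, in polynomial time, by adding one coordinate at a time. Since $m^{1/2q}\le\sqrt2$, the number $\lambda=\sqrt{2q}\,(1+\Phi)$ satisfies $|\langle g,c_i\rangle|\le\lambda\|c_i\|$ for all $i$.

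*Step 5: the drift.* Put $\kappa=r/R^2$, and choose a rational $t$ with $\sqrt\kappa/(2\lambda)\le t\le\sqrt\kappa/\lambda$. For $w^\pm=\pm tg-\kappa x_I$, inequality (1) gives
$$\langle c_i,w^\pm\rangle\ge-t\lambda\|c_i\|+\frac\kappa2\|c_i\|^2-\frac12\ge-\frac{t^2\lambda^2}{2\kappa}-\frac12\ge-1.$$
By (3), both points $x^\pm=x_I+Fw^\pm$ lie in $S$. Their difference is $2tFg$, so by (4),
$$\max\|x^\pm\|\ge t\|Fg\|\ge\frac{t\,g^TFg}{\sqrt d}\ge\frac{\operatorname{tr}F}{4R}\sqrt{\frac r{2qd}}.$$

Return the longest point found, and call its norm $R'\ge R$. By (2) and the choice of $r$,
$$\mathrm{opt}^2\le2R^2+2\operatorname{tr}F\le R'^2\Big(2+8\sqrt{2qd/r}\Big)\le R'^2\Big(2+\frac{\gamma^2}{\sqrt2}\Big)\le\gamma^2R'^2.\qquad\blacksquare$$

**Remark:** Applied to $S-S$ and to its polar, Theorem 4 gives the same trade-off for the diameter and the width of $S$.

## 8. Algorithms 1 and 2

Let $\gamma=\alpha/3$. The starting data $X_0,Q_0$ and the absolute constant $\eta$ are specified in Section 9.

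**Algorithm 1 (enclosing).** For $k=0,1,\dots$:

1. Compute $E_k=c_k+A_kB\supseteq X_k$, of volume at most $e^\eta\operatorname{vol}\mathrm{MVEE}(X_k)$.
2. Apply Theorem 4 to $A_k^{-1}(S-c_k)$. If the point found has norm at most $2$, return $2\gamma E_k$ and $X_k$.
3. Otherwise find a vertex of $S$ outside $2E_k$, and add it to $X_k$ to form $X_{k+1}$.

**Algorithm 2 (inscribed).** For $k=0,1,\dots$:

1. Compute $E_k=c_k+A_kB\subseteq Q_k$, of volume at least $e^{-\eta}\operatorname{vol}\mathrm{MVIE}(Q_k)$.
2. If $c_k\in\operatorname{int}S$, apply Theorem 4 to $A_k^T(S-c_k)^\circ$. If the point found has norm at most $2$, return $\frac1{2\gamma}E_k$ and the halfspaces of $Q_k$.
3. Otherwise find a facet halfspace of $S$ that does not contain $\frac12E_k$, and intersect it with $Q_k$ to form $Q_{k+1}$.

## 9. Analysis of the Algorithms

### Initialization

**Lemma 1** (Betke and Henk, 1993). *With $2d$ linear optimizations over $S$, one can find a set $X_0\subseteq S$ of at most $2d$ points and a parallelepiped $Q_0\supseteq S$ with $\operatorname{vol}Q_0\le d!\operatorname{vol}\operatorname{conv}X_0$.*

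By John's theorem, both $\operatorname{vol}\mathrm{MVEE}(S)/\operatorname{vol}\mathrm{MVEE}(X_0)$ and $\operatorname{vol}\mathrm{MVIE}(Q_0)/\operatorname{vol}\mathrm{MVIE}(S)$ are then at most $d^dd!$.

### Subproblems

Step 1 of each algorithm takes polynomial time (Khachiyan and Todd, 1993; Grötschel, Lovász, and Schrijver, 1988).

For Step 3, let $v$ be the point of norm greater than $2$ found in Step 2. A vertex of the same polytope maximizing $\langle v,\cdot\rangle$ also has norm greater than $2$, and linear programming finds one.

- In Algorithm 1, this yields the required vertex of $S$.
- In Algorithm 2, it yields a vertex $y$ of $(S-c_k)^\circ$ with $\|A_k^Ty\|>2$. The inequality $\langle y,x-c_k\rangle\le1$ is then the required facet.
- If $c_k\notin\operatorname{int}S$, linear programming finds a facet inequality that is tight or violated at $c_k$.

Vertices and suitably scaled facets of $S$ have length $\operatorname{poly}(L)$, so the numbers do not grow during the run.

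### Expansion

The following stability estimate is of a standard kind. We include its short proof.

**Lemma 2.** *There is an absolute constant $\eta>0$ with the following property. Let $K$ be a convex body, and let $E=z+AB$ with $A$ symmetric positive definite. Suppose that either*

- *(a) $\mathrm{MVEE}(K)=B$, $E\supseteq K$, and $\det A\le e^\eta$, or*
- *(b) $\mathrm{MVIE}(K)=B$, $E\subseteq K$, and $\det A\ge e^{-\eta}$.*

*Then $\|z\|\le0.1$, and all eigenvalues of $A$ lie in $[0.9,1.1]$.*

**Proof.** Take $a_i,v_i$ from John's conditions.

(a) Let $M=A^{-1}$ have eigenvalues $\mu_j$. Summing $\|M(v_i-z)\|^2\le1$ with weights $a_i$ gives $\operatorname{tr}M^2+d\|Mz\|^2\le d$. Therefore
$$\sum_j(\mu_j^2-1-2\ln\mu_j)+d\|Mz\|^2\le2\eta.$$
Every term is nonnegative, so the claim follows for small $\eta$.

(b) The body $K$ lies in each halfspace $\langle v_i,x\rangle\le1$. Hence $\sigma_i:=1-\langle z,v_i\rangle-\langle Av_i,v_i\rangle\ge0$, and $\delta:=\sum a_i\sigma_i=d-\operatorname{tr}A\ge0$. If $A$ has eigenvalues $\mu_j$, then
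$$\delta+\sum_j(\mu_j-1-\ln\mu_j)=-\ln\det A\le\eta.$$
So $\delta\le\eta$ and $\|I-A\|_F=O(\sqrt\eta)$. Moreover, $|\langle z,v_i\rangle|\le\sigma_i+\|(I-A)v_i\|$. By Cauchy–Schwarz,
$$\|z\|^2=\sum a_i\langle z,v_i\rangle^2\le\|z\|\,\delta+\|z\|\,\|I-A\|_F.$$
Thus $\|z\|=O(\sqrt\eta)$. $\blacksquare$

### Core Set Size and Complexity

**Proof of Theorem 1.** In Algorithm 1, choose coordinates with $\mathrm{MVEE}(X_k)=B$. Lemma 2 gives $2E_k\supseteq1.7B$, so a newly added point has norm greater than $1.7$. By Lemma 2 again, every ellipsoid containing $X_k$ with volume at most $e^\eta\operatorname{vol}B$ lies in $1.2B$. Each addition therefore multiplies $\operatorname{vol}\mathrm{MVEE}(X_k)$ by more than $e^\eta$.

In Algorithm 2, choose coordinates with $\mathrm{MVIE}(Q_k)=B$. Then $\frac12E_k\subseteq0.65B$. Every ellipsoid in $Q_k$ with volume at least $e^{-\eta}\operatorname{vol}B$ contains $0.8B$, and so does not fit in $Q_{k+1}$. Each cut therefore divides $\operatorname{vol}\mathrm{MVIE}(Q_k)$ by more than $e^\eta$.

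By Lemma 1, both algorithms stop after $O(d\log d)$ iterations. Theorem 4 gives the running time.

When Algorithm 1 stops, Theorem 4 and Lemma 2 give $S\subseteq2\gamma E_k\subseteq3\gamma\,\mathrm{MVEE}(X_k)$.

When Algorithm 2 stops, $\|A_k^Ty\|\le2\gamma$ for all $y\in(S-c_k)^\circ$, which means that $\frac1{2\gamma}E_k\subseteq S$. By Lemma 2, this ellipsoid contains a translate of $\frac1{3\gamma}\mathrm{MVIE}(Q_k)$.

Since $X_k\subseteq S\subseteq Q_k$, the outputs are $\alpha$-approximations and $\alpha$-core sets. $\blacksquare$

## 10. Optimality of the Trade-off

An enclosing ellipsoid of small volume may be long in many directions, so it cannot by itself exclude one long vector. We compute several ellipsoids independently and show that their short directions together cover the whole space.

**Proof of Theorem 2.** Suppose there is an algorithm as in part 1. Choose $\epsilon>0$ with $\tau<1-4a-8\epsilon$, and put $\sigma=1-2a-4\epsilon$. Then $1/2<\sigma<1$ and $\tau<2\sigma-1$. We certify $(N_s)$ for $s=N^\sigma$. Let $\theta$ be a rational number within a factor $2$ of $N^{a-1/2+\epsilon}$, so that $\theta\sqrt s\to0$.

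*The polytope.* Split the $N$ coordinates into $b=O(N/\ln N)$ blocks of size at most $g=\lceil\ln N\rceil$, and let $\beta(i)$ be the block of $i$. For a matrix $Z$ with $N$ columns and at most $N$ rows, define
$$K(Z)=\Big\{(x,t)\in\mathbb R^{N+b}:\ |x_i|\le t_{\beta(i)}\ \text{for all }i,\ \ \sum_jt_j\le1,\ \ \|Zx\|_\infty\le1/N\Big\}.$$
This polytope has dimension $d=N+b$ and $O(d)$ inequalities. Run the algorithm to obtain $c+AB\supseteq K(Z)$. Let $\Sigma$ be the leading $N\times N$ block of $AA^T$, and put
$$H(Z)=(I+\Sigma/\theta^2)^{-1}.$$

The projection of $K(Z)$ to the $x$-space is symmetric about the origin, so its points satisfy $x^T\Sigma^{-1}x\le1$. It contains every $x$ with $\|x\|_1+N\|Zx\|_\infty\le1$. Hence, for every $Z$ and every $x$,
$$0\preceq H(Z)\preceq I,\qquad x^TH(Z)x\le\theta^2\big(\|x\|_1+N\|Zx\|_\infty\big)^2.\tag{5}$$

*The trace for random $Z$.* Put $J=\lceil\ln^2N\rceil$, and let $Z$ consist of $n=\lfloor N/(2J)\rfloor$ rows of $Y$. Raskutti, Wainwright, and Yu (2010) show that a standard Gaussian $n\times N$ matrix satisfies, with probability $1-O(e^{-\Omega(n)})$,
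$$\frac{\|Zx\|}{\sqrt n}\ge\frac{\|x\|}4-9\sqrt{\frac{\ln N}n}\,\|x\|_1\qquad\text{for all }x.$$
Rounding changes $\|Zx\|_\infty$ by at most $2^{-N}\|x\|_1$.

Points of $K(Z)$ have $\|x\|_1\le g$. So with probability $1-o(1)$, they all satisfy $\|x\|\le\rho=N^{-1/2+o(1)}$ and $\|t\|\le1$. Then $K(Z)$ lies in an ellipsoid with $N$ semiaxes $\sqrt2\rho$ and $b$ semiaxes $\sqrt2$. It follows that
$$\det(AA^T)\le d^{2ad}\,2^d\rho^{2N}.$$

With probability $1-o(1)$, all rows of $Z$ have norm at most $2\sqrt N$. Then $K(Z)$ contains a ball of radius $N^{-3}$, so $AA^T\succeq N^{-6}I$. The same lower bound holds for $\Sigma$ and for its Schur complement. As $b\ln N=O(N)$, we obtain
$$(\det\Sigma)^{1/N}\le N^{2a-1+o(1)}.$$

Let $f$ be the fraction of eigenvalues of $\Sigma$ that are at most $\theta^2$. Then
$$(1-f)(2a-1+2\epsilon)-6f\le2a-1+o(1),$$
and so $f\ge\epsilon/4$ for large $N$. Each such eigenvalue contributes at least $1/2$ to $\operatorname{tr}H(Z)$. Therefore $\mathbb E\operatorname{tr}H(Z)\ge\epsilon N/9$.

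*The certificate.* Take $J$ disjoint batches $Y_1,\dots,Y_J$ of $n$ rows each, and independent uniformly random signed permutation matrices $U_j$. Put
$$H_j=U_j\,H(Y_jU_j)\,U_j^T.$$
Accept if $\sum_jH_j\succeq(\epsilon J/18)I$.

If we accept, then (5) gives $\|x\|\le\theta\sqrt{18/\epsilon}\,(\|x\|_1+N\|Yx\|_\infty)$ for all $x$. For large $N$ this implies $(N_s)$, whatever the input matrix was.

For random $Y$, the matrix $Y_jU_j$ is distributed as $Z$ and is independent of $U_j$. Averaging over $U_j$ gives
$$\mathbb EH_j=\frac{\mathbb E\operatorname{tr}H(Z)}N\,I\succeq\frac\epsilon9I.$$
The $H_j$ are independent and lie between $0$ and $I$. By the matrix Chernoff bound (Tropp, 2012), we reject with probability at most $Ne^{-\epsilon J/72}=o(1)$. The total time is $\exp(O(N^\tau))$, contradicting Conjecture A.

*Part 2.* Use the polar of $K'=\{x:\|x\|_1\le1,\ \|Zx\|_\infty\le1/N\}$. It is the convex hull of $[-1,1]^N$ and the rows of $\pm NZ$, and so has a presentation of size $O(N)$. By symmetry, an inscribed ellipsoid remains inscribed when translated to the origin.

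The polar of the translated ellipsoid is a set $\{x:x^T\Sigma^{-1}x\le1\}\supseteq K'$. With probability $1-o(1)$ we have $N^{-3}B\subseteq K'\subseteq\rho B$. This gives the same two bounds on $\Sigma$ as above, and the rest of the proof is unchanged. $\blacksquare$

### Evidence for Conjecture A

Let $x$ be a uniformly random vector with $s$ nonzero entries $\pm1/\sqrt s$. In the *planted model*, the $M=\lfloor N/2\rfloor$ rows of $Y$ are independent centered Gaussians with covariance $I-(1-N^{-4})xx^T$. With high probability $x$ violates $(N_s)$. A certifier therefore distinguishes this model from the standard one. The next bound shows that polynomials of degree up to $s^2/(5N)$ do not separate the two models, in the usual low-degree sense.

**Proposition 1.** *Every polynomial $f$ of degree $D\le s^2/(5N)$ in the unrounded entries satisfies $(\mathbb E_{\rm planted}f)^2\le5\,\mathbb E_{\rm standard}f^2$.*

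**Proof.** By the formula of Bandeira, Kunisky, and Wein (2020) for the spiked Wishart model, the best constant is
$$\sum_{j\le D/2}\binom{M/2+j-1}{j}(1-N^{-4})^{2j}\,\mathbb E\langle x,x'\rangle^{2j},$$
where $x'$ is an independent copy of $x$.

Put $\mu=s^2/N$. The size of the intersection of the two supports has $i$-th factorial moment at most $\mu^i$. Its $j$-th moment is therefore at most that of a Poisson variable of mean $\mu$, which is at most $(\mu+j)^j$. Khintchine's inequality gives $\mathbb E\langle x,x'\rangle^{2j}\le2^jj!\,(\mu+j)^j/s^{2j}$. Since $j\le\mu/10\le N/10$, the $j$-th term is at most
$$\Big(\frac{M+2j}N\Big(1+\frac j\mu\Big)\Big)^j\le0.77^j.$$
The sum is less than $5$. $\blacksquare$

This is evidence for Conjecture A, and not a proof of it.

## 11. Extension: Convex Hulls of Points

We first express the largest norm in a polytope through the radius of an inscribed ellipsoid. We then build a polytope whose largest norm detects a planted clique.

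**Lemma 3.** *Fix $h\ge1$, and let $n$ be large. Let $\Pi$ be a nonempty rational polytope in $\mathbb R^p_+$, cut out of the orthant by linear equations. Let $G$ be a rational linear map sending $\Pi$ into the probability simplex of $\mathbb R^n$, and put $\varrho=\max_{u\in\Pi}\|Gu\|$. In polynomial time one can construct a convex hull $T$ of at most $2d$ rational points, spanning a Euclidean subspace of dimension $d\le2p^2n^{h+2}$, such that*
$$\tfrac16\,\varrho^{-h}\le\operatorname{rad}\mathrm{MVIE}(T)\le6p\,\varrho^{-h}.$$

**Proof.** Delete the coordinates that vanish on $\Pi$. Average one maximizer of each coordinate, and rescale the coordinates so that this average is the all-ones vector $\mathbf 1$. Then $\mathbf 1\in\Pi\subseteq[0,p]^p$. The cone over $\Pi$ is $\mathcal C=\mathbb R^p_+\cap\operatorname{span}\Pi$. Index the coordinates of $Gu$ by $\mathbb Z_n$, and write $|u|=\sum_l(Gu)_l$.

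*Construction.* Put $\nu=(pn)^2$. Consider the tree of words $\omega$ over $\mathbb Z_n$ of length at most $h$.

- An internal node has variables $u_{\omega,g}\in\mathcal C$ for $g\in\mathbb Z_n$, and mass $w_\omega=\sum_g|u_{\omega,g}|$.
- A leaf has variables $y_{\omega,1},\dots,y_{\omega,\nu}\ge0$, and mass $w_\omega=\sum_iy_{\omega,i}$.

Let $P$ be the polytope defined by
$$w_\emptyset=1,\qquad w_{\omega l}=\sum_g(Gu_{\omega,g})_{l+g}.$$
It contains the positive point $z_0$ given by $u_{\omega,g}=n^{-|\omega|-1}\mathbf 1$ and $y_{\omega,i}=n^{-h}/\nu$.

Let $K=P-z_0$, let $d=\dim K$, and let $T$ be the polar of $K$ in its span. The only inequalities of $P$ are sign constraints. So $T$ is the convex hull of one explicit point per scalar variable, at most $n^h(\nu+2p)$ points in all.

For a leaf $\omega$, let $U_\omega$ be the space of vectors supported on $y_{\omega,\cdot}$ whose entries sum to zero. Put $U=\bigoplus U_\omega$, and let $V$ be the orthogonal complement of $U$ in the span of $K$. Then $\dim U=n^h(\nu-1)$. A vector of $V$ is determined by its $u$-part, so $\dim V\le2pn^h$. These counts give the stated bounds on $d$ and on the number of points.

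Put $\Lambda=n^h\nu$ and $\vartheta=\dim V/d$. For large $n$ we have $\Lambda^\vartheta\le2$. All coordinates of $z_0$ are at least $1/\Lambda$. The masses on each level sum to $1$, so the coordinates of any point of $P$ sum to at most $1+hp^2$. Together with $\varrho\ge n^{-1/2}$, this gives
$$\Lambda^{-1}B\subseteq K\subseteq\Lambda B,\qquad\Lambda^{-1}\le\varrho^h\le1.$$

*Lower bound.* At each internal node, the triangle inequality gives $\sum_lw_{\omega l}^2\le\varrho^2w_\omega^2$. Hence $\|y\|\le\varrho^h$ on $P$. So $K$ lies in the centered ellipsoid with semiaxes $\sqrt2\varrho^h$ on $U$ and $\sqrt2\Lambda$ on $V$. The polar of this ellipsoid lies in $T$, and has radius at least $\varrho^{-h}\Lambda^{-2\vartheta}/\sqrt2\ge\varrho^{-h}/6$.

*Upper bound.* Write $\mathrm{MVIE}(T)=c+AB$ with $A$ symmetric positive definite. Then
$$\langle c,v\rangle+\|Av\|\le1\qquad\text{for all }v\in K.\tag{6}$$
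Permuting the variables of any one leaf is an orthogonal symmetry of $K$. By uniqueness of the MVIE, $A$ commutes with all these permutations. The spaces $U_\omega$ are irreducible, nontrivial, and pairwise nonisomorphic representations of this group, while $V$ is fixed pointwise. Hence $A$ preserves $V$ and acts as a scalar $\lambda_\omega$ on each $U_\omega$.

Choose $u^*\in\Pi$ with $\|Gu^*\|=\varrho$. Draw $g_1,\dots,g_h\in\mathbb Z_n$ and $i\in\{1,\dots,\nu\}$ independently and uniformly. Define a random point $X\in P$ from the root down. At an internal node put $u_{\omega,g_{|\omega|+1}}=w_\omega u^*$, at a leaf put $y_{\omega,i}=w_\omega$, and set all other variables to zero.

Since $\mathbb Ew_\omega=n^{-|\omega|}$ and $u^*\le p\mathbf 1$, we have $\mathbb EX\le pz_0$ coordinatewise. Therefore $-(\mathbb EX-z_0)/p\in K$. Applying (6) to this vector and to $X-z_0$ eliminates the unknown center:
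$$\mathbb E\|A(X-z_0)\|\le1-\langle c,\mathbb EX-z_0\rangle\le1+p.$$

On the other hand, $\|A(X-z_0)\|^2\ge\frac12\sum_{\rm leaves}\lambda_\omega^2w_\omega^2$. The leaf weights $w_\omega^2/\varrho^{2h}$ sum to $1$, and each has mean $n^{-h}$. Using concavity of the logarithm twice,
$$\ln(1+p)\ge\mathbb E\ln\|A(X-z_0)\|\ge\ln\frac{\varrho^h}{\sqrt2}+n^{-h}\sum_{\rm leaves}\ln\lambda_\omega.$$
The eigenvalues of $A$ on $V$ are at most $\Lambda$, because $T\subseteq\Lambda B$. So the radius is at most $\sqrt2(1+p)\varrho^{-h}\Lambda^\vartheta\le6p\varrho^{-h}$. $\blacksquare$

For a graph on $n$ vertices, let $W$ be the matrix with entries $+1$ on edges and on the diagonal, and $-1$ elsewhere.

**Lemma 4.** *For $G(n,1/2)$ and some $\lambda=O(\log n)$ with $\lambda\ge1$, with probability $1-o(1)$,*
$$|u^TWv|\le\lambda\big(\|u\|_1\|v\|+\|u\|\,\|v\|_1\big)\qquad\text{for all }u,v\in\mathbb R^n.$$

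**Proof.** First let $u,v\in\{0,\pm1\}^n$ have supports of sizes $a,b\ge1$. The off-diagonal part of $u^TWv$ is a sum of independent signs whose squared coefficients total at most $2ab$. The diagonal contributes at most $\min(a,b)$. Hoeffding's inequality and a union bound, over at most $(2n)^{a+b}$ pairs for each $a$ and $b$, give
$$|u^TWv|=O(\sqrt{\log n})\,(a\sqrt b+b\sqrt a).$$

A general $u$ is the integral over $t>0$ of the vectors $\operatorname{sign}(u)\mathbf 1_{|u|>t}$. If these have support sizes $a(t)$, then $\int a=\|u\|_1$. Also,
$$\int\sqrt a=\sum_iu_i^\downarrow\big(\sqrt i-\sqrt{i-1}\big)\le\|u\|\sqrt{1+\ln n},$$
where $u^\downarrow$ is the decreasing rearrangement of $|u|$. Decompose $v$ in the same way and integrate. $\blacksquare$

**Proof of Theorem 3.** We may assume $\epsilon<1/4$. Put $\delta=\epsilon/2$ and $k=\lfloor n^{1/2-\delta}\rfloor$, and fix $t$ with $2^{-t}<\delta$. Introduce variables $\pi_\omega\ge0$ for the words $\omega$ of at most $t+1$ vertices, subject to $\pi_\emptyset=1$ and
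$$\sum_l\pi_{\omega l}=\pi_\omega,\qquad\pi_{\omega l}\le\pi_\omega/k\qquad(|\omega|\le t),$$
$$k\,\pi_{\omega j}\le\sum_{l,l'}W_{jl}W_{jl'}\,\pi_{\omega ll'}\qquad(|\omega|\le t-1).\tag{7}$$
With slack variables, this defines a polytope $\Pi$ as in Lemma 3, with $p=O(n^{t+1})$ and $G\pi=(\pi_l)_l$.

*A graph with a $k$-clique $Q$.* Put $\pi_\omega=k^{-|\omega|}$ on words over $Q$, and $\pi_\omega=0$ elsewhere. The right side of (7) is $\pi_\omega(W\mathbf 1_Q)_j^2/k^2$. It equals $\pi_\omega$ for $j\in Q$ and is nonnegative for all $j$. So this point is feasible, and $\varrho\ge k^{-1/2}$. In particular, if $\Pi$ is empty we may report that there is no clique.

*A random graph.* Assume the conclusion of Lemma 4, and take any $\pi\in\Pi$. For $\pi_\omega>0$, let $q^\omega=(\pi_{\omega l}/\pi_\omega)_l$, which is a probability vector. Let $\rho_i$ be the largest $\|q^\omega\|$ over words of length $t-i$. Then $\rho_0\le k^{-1/2}$.

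Let $q=q^\omega$ attain $\rho_{i+1}$. Multiply (7) by $q_j/\pi_\omega$ and sum over $j$. Writing $W_l$ for column $l$ and $\circ$ for the entrywise product, we get
$$k\rho_{i+1}^2\le\sum_{l:\,q_l>0}q_l\,(q\circ W_l)^TWq^{\omega l}\le\lambda(\rho_i+\rho_{i+1}).$$
The numbers $\kappa_i=k\rho_i/\lambda$ therefore satisfy $\kappa_{i+1}\le1+\sqrt{\kappa_i}$ and $\kappa_0\le\sqrt k$. By induction, $\kappa_i\le3k^{2^{-i-1}}$. Hence
$$\varrho\le3\lambda\,k^{-1+2^{-t-1}}\le k^{-1/2}\,n^{-(1/4-\delta)}$$
for large $n$.

*The gap.* Apply Lemma 3. With a planted clique, the radius of MVIE$(T)$ is at most $6pk^{h/2}$. For a random graph, with probability $1-o(1)$, either $\Pi$ is empty or the radius is at least $\frac16k^{h/2}n^{h(1/4-\delta)}$.

We have $p=n^{O(t)}$ and $d\le n^{h+O(t)}$. For a sufficiently large constant $h$, the ratio of the two bounds exceeds $d^{1/4-\epsilon}$. Expressing $T$ in a rational basis of its span changes all radii by one computable factor. A $d^{1/4-\epsilon}$-approximation would therefore distinguish the two distributions in polynomial time. $\blacksquare$

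## 12. Conclusions and Future Directions

- The core set method extends to both hard ellipsoid problems. With polynomially many constraints, its time exponent is $d/\alpha^4$ up to logarithms, in place of $d/\alpha^2$.
- Under Conjecture A, this trade-off is optimal for deterministic algorithms for the enclosing problem, at every ratio $d^a$ with $0<a<1/4$. Can the same lower bound be derived from the Exponential Time Hypothesis?
- For inscribed ellipsoids of explicit point sets, our lower bound covers polynomial time only. Does the whole trade-off hold there?
- Can the factors $\log m$ be removed from the exponent?
- Does Theorem 1 extend to sets defined by linear matrix inequalities? The proof conditions on finitely many scalar constraints and does not cover that case.
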